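# Orbit growth of cores that interpret every prime but not everything

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barto, Bodor, Kozik, Mottet and Pinsker constructed an $\omega$-categorical model-complete core that does not pp-interpret $K_3$ with parameters and has no pseudo-WNU polymorphism. It has none because the finite structures it interprets have no WNU arity in common. We determine the orbit growth that this phenomenon requires.

Suppose that an $\omega$-categorical model-complete core does not pp-interpret $K_3$ with parameters and has at most $2^{n^k}$ orbits of $n$-tuples, for a fixed $k$ and infinitely many $n$. We prove that the finite abelian groups it pp-interprets with parameters involve only finitely many primes. Consequently, the finite structures it pp-interprets with parameters have WNU polymorphisms of a common arity. The growth hypothesis holds for the cores of all first-order reducts of homogeneous structures in a finite relational signature. It is optimal, since $k$ cannot be replaced by any function of $n$ tending to infinity.

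If all polymorphisms of the core are canonical, we obtain a pseudo-WNU polymorphism of the core itself. Without this assumption, its existence remains open.

## I. Introduction

### A. The story

By a theorem of Maróti and McKenzie [13], a finite core that does not pp-interpret $K_3$ with parameters has a weak near-unanimity (WNU) polymorphism. Zhuk [14] located the obstacle to a prescribed arity $n\ge 3$: an affine algebra whose characteristic divides $n$. A finite core of this kind involves only finitely many characteristics, so some arity is always available.

For $\omega$-categorical model-complete cores, the failure to pp-interpret $K_3$ with parameters is equivalent to having a pseudo-Siggers polymorphism [5]. Barto, Bodor, Kozik, Mottet and Pinsker [2, Theorem 4 and Section VI] showed that it does not imply having a pseudo-WNU polymorphism.

Their example superposes infinitely many finite templates, placed on tuples of increasing length. An $n$-ary pseudo-WNU polymorphism would give each template an $n$-ary WNU polymorphism, and the templates are chosen so that every arity fails somewhere. Let us say that the absence of pseudo-WNU polymorphisms in a core is *finitely witnessed* if, for every $n\ge3$, the core pp-interprets with parameters a finite structure without an $n$-ary WNU polymorphism.

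The paper [2] ends by asking whether pseudo-WNU polymorphisms exist on the tractable side of the Bodirsky–Pinsker conjecture, which concerns first-order reducts of finitely bounded homogeneous structures. The obvious route to a negative answer is to compress the example into this class, and there are reasons to try. The orbit growth of the example can already be kept below doubly exponential. Moreover, finitely bounded homogeneous structures need not have precompact Ramsey expansions [7], and one such structure can encode infinitely many independent parity conditions [11].

We show that this route is closed, and that orbit growth alone closes it.

### B. Our contributions

Write $\operatorname{orb}_{\mathfrak A}(n)$ for the number of orbits of $\operatorname{Aut}(\mathfrak A)$ on $n$-tuples. We regard an abelian group as the structure with the single relation $x+y=z$.

#### 1) The counterexample, revisited

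Our main result is the following lower bound.

**Theorem 1.** *Let $\mathfrak A$ be an $\omega$-categorical model-complete core that does not pp-interpret $K_3$ with parameters. Let $k\ge1$ be an integer such that $\operatorname{orb}_{\mathfrak A}(n)\le 2^{n^k}$ for infinitely many $n$, and put $q=\operatorname{orb}_{\mathfrak A}\big((k+1)2^{k+4}\big)$.*

1. *If $\mathfrak A$ pp-interprets with parameters a finite abelian group, then every prime divisor of its order is at most $q$.*
2. *Every finite structure that $\mathfrak A$ pp-interprets with parameters has WNU polymorphisms of all arities $n\ge3$ that have no prime divisor $\le q$.*

Thus a finitely witnessed counterexample has, for every $k$, more than $2^{n^k}$ orbits of $n$-tuples for all large $n$.

**Corollary 2.** *Let $\mathfrak A$ be the model-complete core of a first-order reduct of a countable homogeneous structure in a finite relational signature. If $\mathfrak A$ does not pp-interpret $K_3$ with parameters, then both conclusions of Theorem 1 hold for some $q$.*

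Neither finite boundedness nor a Ramsey expansion is assumed, and the reduct may have an infinite signature.

#### 2) The threshold

The construction of [2] meets our bound. We include a version of it with an explicit orbit count; see [8] for a similar count. A polymorphism is *canonical* if, for each $n$, it preserves the relation "the $n$-tuples $x$ and $y$ lie in the same orbit".

**Theorem 3.** *Let $\eta\colon\mathbb N\to\mathbb N$ tend to infinity. There is an $\omega$-categorical model-complete core $\mathfrak A$, in an infinite signature, such that:*

- *$\operatorname{orb}_{\mathfrak A}(n)\le 2^{n^{\eta(n)}}$ for infinitely many $n$;*
- *$\mathfrak A$ does not pp-interpret $K_3$ with parameters;*
- *$\mathfrak A$ pp-interprets $\mathbb Z_p$ for every prime $p$, and has no pseudo-WNU polymorphism;*
- *all polymorphisms of $\mathfrak A$ are canonical.*

#### 3) Maróti and McKenzie, for canonical polymorphisms

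For cores with only canonical polymorphisms, Theorem 3 and the next statement give the exact growth threshold for pseudo-WNU polymorphisms themselves.

**Corollary 4.** *Under the assumptions of Theorem 1, suppose that all polymorphisms of $\mathfrak A$ are canonical. Then $\mathfrak A$ has pseudo-WNU polymorphisms of all arities $n\ge3$ that have no prime divisor $\le q$.*

For polymorphisms that are canonical with respect to a homogeneous structure in a finite relational signature, the existence of a pseudo-WNU was known from [13] and [10, Proposition 6.6]. There, a single finite algebra controls the whole clone. No such algebra is available in our setting.

#### 4) Methods and earlier work

The closest precedent for Theorem 1 is the result of Barto, Kompatscher, Olšák, Pham and Pinsker [3]. They show that below doubly exponential growth, a model-complete core that pp-constructs $K_3$ also pp-interprets it with parameters. Like them, we use polymorphisms to produce too many orbits.

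We first bound the dimension of an interpretation by taking finite differences, in the spirit of the degree bounds for FI-modules in [12]. Bounding the number of parameters is harder, because the coefficients with which a polymorphism acts may vary with the parameters. For this we prove a lemma about grids, whose main hypothesis resembles the elimination axiom of tropical oriented matroids [1]. No results from [1], [3] or [12] are used.

## II. Preliminaries

### A. Orbits, cores, identities

Structures are relational, at most countable, and $\omega$-categorical. Terminology on pp-interpretations follows [2], and an interpretation with parameters uses finitely many of them. We write $[n]=\{1,\dots,n\}$. The function $\operatorname{orb}_{\mathfrak B}$ is non-decreasing. A relation is pp-definable in $\mathfrak B$ if and only if it is invariant under $\operatorname{Pol}(\mathfrak B)$ [9].

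Operations act on tuples componentwise, and $f$ *fixes* a tuple $c$ if $f(c,\dots,c)=c$. The expansion $(\mathfrak B,c)$ names the entries of $c$ by constants. Its polymorphisms are those of $\mathfrak B$ that fix $c$.

A structure is a *model-complete core* if each endomorphism agrees with an automorphism on each finite set [6]. Expansions of model-complete cores by finitely many constants are again model-complete cores. In a model-complete core $\mathfrak B$, orbits of tuples are invariant under polymorphisms. Since $f(x,\dots,x)$ is an endomorphism, we also have:

**(N)** For every $f\in\operatorname{Pol}(\mathfrak B)$ and every tuple $c$, there is $\alpha\in\operatorname{Aut}(\mathfrak B)$ such that $\alpha f$ fixes $c$.

An operation $w$ of arity $n\ge2$ is a *WNU* if the $n$ binary operations $w(x,\dots,x,y,x,\dots,x)$ coincide. It is a *pseudo-WNU* if they coincide after composition from the left with suitable endomorphisms $u_1,\dots,u_n$. The following standard observation is proved in Appendix A.

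**Lemma 5.** *If a model-complete core has an $n$-ary pseudo-WNU polymorphism, then every finite structure it pp-interprets with parameters has an $n$-ary WNU polymorphism.*

### B. Finite algebras

We use two published results.

**Fact 6** (Barto and Kozik [4]). *Let a finite structure have only idempotent polymorphisms and not pp-interpret $K_3$. Then for every prime $\ell$ larger than its domain, it has a polymorphism satisfying $f(x_1,\dots,x_\ell)=f(x_2,\dots,x_\ell,x_1)$.*

**Fact 7** (Zhuk [14, Lemmas 4.4 and 4.5]). *Let a finite idempotent algebra have no WNU term operation of arity $n\ge3$. Then some quotient of a subalgebra of a finite power has at least two elements and one of the following properties:*

- *all its operations are projections;*
- *its universe is an abelian group of prime exponent $p\mid n$, and its operations preserve the relation $x_1+x_2=x_3+x_4$.*

### C. Abelian factors

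**Definition 8.** Let $p$ be a prime. A *$p$-factor* of $\mathfrak B$ of *dimension* $\delta$ is a surjection $\varphi\colon D\to V$ with the following properties. The set $D\subseteq B^\delta$ is invariant under $\operatorname{Pol}(\mathfrak B)$, the group $V$ is a nonzero finite abelian group of exponent $p$, and every polymorphism $f$ satisfies
$$\varphi(f(x_1,\dots,x_n))=\kappa_1\varphi(x_1)+\dots+\kappa_n\varphi(x_n)$$
for some $\kappa_i\in\operatorname{End}(V)$, called the *coefficients* of $f$.

Equivalently, $\varphi$ is a pp-interpretation of the group $V$. Automorphisms of $\mathfrak B$ induce automorphisms of $V$, so they preserve $\varphi^{-1}(0)$. A tuple *names* $V$ if it is a concatenation of preimages of all elements of $V$.

**Lemma 9.** *If $\mathfrak B$ does not pp-interpret $K_3$ with parameters and $\varphi\colon D\to V$ is a $p$-factor, then some polymorphism induces $x-y+z$ on $V$.*

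*Proof.* Let $c$ name $V$. The polymorphisms of $(\mathfrak B,c)$ induce an idempotent clone on $V$. The structure of all relations invariant under this clone is pp-interpretable in $(\mathfrak B,c)$, so Fact 6 applies to it.

Choose a prime $\ell>|V|$ with $\ell\equiv1\pmod p$. The resulting cyclic operation has equal coefficients that sum to $1$, so it is $x_1+\dots+x_\ell$. Substitute $x$ once, $y$ exactly $p-1$ times, and $z$ in the remaining places. ∎

Let $R(\varphi)$ be the set of all $\kappa\in\operatorname{End}(V)$ such that some binary polymorphism has coefficients $(1-\kappa,\kappa)$. If a polymorphism induces an idempotent operation on $V$, then all its coefficients lie in $R(\varphi)$, as its binary minors show.

**Lemma 10.** *Let $\varphi\colon D\to V$ be a $p$-factor of a model-complete core $\mathfrak B$ that does not pp-interpret $K_3$ with parameters.*

*(a) $R(\varphi)$ is a subring of $\operatorname{End}(V)$, and it does not change when constants are added to $\mathfrak B$.*

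*Call $\varphi$ **simple** if $V$ is a simple $R(\varphi)$-module.*

*(b) There are $a,b\in D$ such that a restriction $\psi$ of $\varphi$ is a simple $p$-factor of $(\mathfrak B,a,b)$ with $\psi(a)=0\ne\psi(b)$.*

*Proof.* (a) The set $R=R(\varphi)$ contains $0$ and $1$. It is closed under products by the composition $f(x,g(x,y))$, and under $\kappa-\kappa'+\kappa''$ by Lemma 9.

Suppose that $f$ induces an idempotent operation. By (N), choose $\alpha$ such that $\alpha f$ fixes the new constants and a tuple naming $V$. Then $\alpha$ acts trivially on $V$, so $\alpha f$ and $f$ have the same coefficients.

(b) Let $W$ be a minimal nonzero $R$-submodule of $V$. Choose $a,b$ with $\varphi(a)=0$ and $0\neq\varphi(b)\in W$, so that $W=R\varphi(b)$.

Let $f\in\operatorname{Pol}(\mathfrak B,a,b)$. Choose $\alpha$ such that $\alpha f$ fixes $a$, $b$ and a tuple naming $V$. The coefficients of $\alpha f$ lie in $R$, so $\alpha f$ preserves $\varphi^{-1}(W)$. The automorphism of $V$ induced by $\alpha$ normalizes $R$ and fixes $\varphi(b)$, so it preserves $W$. Hence $f$ preserves $\varphi^{-1}(W)$.

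The restriction of $\varphi$ to $\varphi^{-1}(W)$ is therefore a $p$-factor of $(\mathfrak B,a,b)$. It is simple by (a). ∎

## III. Abelian groups in slowly growing cores

We derive Theorem 1 from the following refinement, which is proved in Section IV. Its bounds depend on neither $p$ nor $\mathfrak A$.

**Theorem 11.** *Let $\mathfrak A$ and $k$ be as in Theorem 1, and put $r=k+1$ and $d=2^r$. If some expansion of $\mathfrak A$ by finitely many constants has a $p$-factor, then an expansion by fewer than $r(4d+1)$ constants has a $p$-factor of dimension at most $d$.*

*Proof of Theorem 1.* (1) If $p$ divides the order of the group, then the equation $px=0$ defines a nonzero subgroup of exponent $p$. By Theorem 11, some $(\mathfrak A,c)$ with $|c|<r(4d+1)$ has a $p$-factor $\varphi$ of dimension at most $d$.

Choose $x$ with $\varphi(x)\neq0$, and for $0\le j<p$ choose $y_j$ with $\varphi(y_j)=j\varphi(x)$. The $p$ tuples $(c,x,y_j)$ lie in distinct orbits. Their length is at most $r(4d+1)+2d\le 8rd=(k+1)2^{k+4}$, so $p\le q$.

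(2) Suppose that the finite structure has no $n$-ary WNU polymorphism. Add constants for all its elements and apply Fact 7 to its polymorphism algebra. The relations invariant under the resulting algebra form a structure that $\mathfrak A$ pp-interprets with parameters.

In the first case of Fact 7, this yields $K_3$, which is impossible. In the second case, idempotence makes $\{0\}$ invariant, so we obtain an abelian group of prime exponent $p\mid n$. By (1), $p\le q$. ∎

*Proof of Corollary 2.* A homogeneous structure with finitely many relations, of arity at most $s\ge 1$, has at most $n^n2^{O(n^s)}$ orbits of $n$-tuples. A reduct $\mathfrak B$ has no more orbits.

Let $g\colon\mathfrak A\to\mathfrak B$ and $h\colon\mathfrak B\to\mathfrak A$ be homomorphisms. If $\alpha g(x)=g(y)$ for tuples $x,y$ and some $\alpha\in\operatorname{Aut}(\mathfrak B)$, then $h\alpha g(x)=hg(y)$. Endomorphisms of $\mathfrak A$ preserve orbits, so $x$ and $y$ lie in one orbit. Hence $\operatorname{orb}_{\mathfrak A}\le\operatorname{orb}_{\mathfrak B}$, and Theorem 1 applies with $k=s+1$. ∎

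*Proof of Corollary 4.* For every $l$, the polymorphisms induce a clone on the finite set of orbits of $l$-tuples. This is the polymorphism clone of a structure pp-interpretable in $\mathfrak A$, so it contains an $n$-ary WNU by Theorem 1.

For a finite $F\subseteq A$, take $l=|F|^2$. We obtain a polymorphism $w$ for which the $n$ tuples $(w(x,\dots,y,\dots,x))_{(x,y)\in F^2}$ lie in one orbit. The usual compactness argument (see [5, Lemma 4.2] and [10, Proposition 6.6]) gives a pseudo-WNU. ∎

## IV. Proof of Theorem 11

Fix $\mathfrak A,k,r,d$ and $p$. Call an expansion $\mathfrak B$ of $\mathfrak A$ *admissible* if it is a model-complete core and all its relations are pp-definable in $(\mathfrak A,c)$ for a single tuple $c$. Such a $\mathfrak B$ does not pp-interpret $K_3$ with parameters. It also satisfies:

**(G)** There are no constants $C$ and $\varepsilon>0$ such that $\operatorname{orb}_{\mathfrak B}(CN)\ge2^{\varepsilon N^r}$ for all large $N$.

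Indeed, $\operatorname{orb}_{\mathfrak B}(n)\le\operatorname{orb}_{\mathfrak A}(n+|c|)$. By monotonicity, a failure of (G) would give $\operatorname{orb}_{\mathfrak A}(n)>2^{n^k}$ for all large $n$.

We first bound the dimension. We then study how a factor varies with its parameters, and finally show that a long tuple of parameters can be shortened.

### A. Bounding the dimension

The first lemma needs no assumption on growth.

**Lemma 12.** *Let $\mathfrak B$ not pp-interpret $K_3$ with parameters, and let $\delta$ be the least dimension of a $p$-factor of $\mathfrak B$. If $s\ge1$ and $\delta\ge2^s-1$, then $\operatorname{orb}_{\mathfrak B}(\delta N)\ge2^{(N-1)^s}$ for all $N\ge2$.*

*In particular, an admissible structure with a $p$-factor has one of dimension at most $d$.*

*Proof.* Let $\varphi\colon D\to V$ have dimension $\delta$. Choose disjoint sets $I_1,\dots,I_s\subseteq[\delta]$ with $|I_j|=2^{j-1}$.

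Let $0\le l\le s$, $x\in B^\delta$ and $y\in B^{I_1\cup\dots\cup I_l}$. For $S\subseteq[l]$, let $x^S$ arise from $x$ by substituting the entries of $y$ on $\bigcup_{j\in S}I_j$. Let $D_l$ consist of the pairs $(x,y)$ for which all $x^S$ lie in $D$, and put
$$\partial_l(x,y)=\sum_{S\subseteq[l]}(-1)^{|S|}\varphi(x^S).$$
The relation $D_l$ is invariant and has arity $\delta+2^l-1$. Polymorphisms act on the values of $\partial_l$ with the same coefficients as on those of $\varphi$. The image of $\partial_l$ contains $0$ and is closed under $x-y+z$ by Lemma 9, so it is a subgroup.

We claim that no $\partial_l$ vanishes identically. This holds for $\partial_0=\varphi$. Suppose that $\partial_l\ne0$ and $\partial_{l+1}=0$. If $(x,y),(x',y)\in D_l$ and $x,x'$ agree outside $I_{l+1}$, then $\partial_l(x,y)-\partial_l(x',y)$ is a value of $\partial_{l+1}$, and hence zero. So $\partial_l$ descends to the projection of $D_l$ that forgets the $2^l$ coordinates in $I_{l+1}$. This gives a $p$-factor of dimension $\delta-1$, a contradiction.

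Fix $(x,y)$ with $\partial_s(x,y)\ne0$. Consider systems $g$ consisting of tuples $g_{j,i}\in B^{I_j}$, for $j\in[s]$ and $i\in[N]$, together with one tuple on the remaining coordinates of $[\delta]$. For $v\in[N]^s$, let $g(v)\in B^\delta$ be assembled from the tuples $g_{j,v_j}$ and this last tuple. The systems with all $g(v)\in D$ form an invariant relation of arity at most $\delta N$.

For such a system and $v\in\{2,\dots,N\}^s$, define
$$\Delta g(v)=\sum_{S\subseteq[s]}(-1)^{|S|}\varphi(g(v^S)),$$
where $v^S_j=v_j$ for $j\in S$, and $v^S_j=1$ otherwise. By Lemma 9 again, the arrays $\Delta g$ form a group.

Given $u\in\{2,\dots,N\}^s$, take $g_{j,u_j}$ from $y$ for each $j$, and take all other entries from $x$. Then $\Delta g(u)=\partial_s(x,y)\neq0$, while $\Delta g(v)=0$ for $v\ne u$. By adding these arrays, we see that every subset of $\{2,\dots,N\}^s$ is the support of some $\Delta g$. Automorphisms preserve supports, which proves the bound.

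The last assertion follows from (G) with $s=r$. ∎

### B. Families of factors

In this subsection and the next, we work with the following data:

- an admissible structure $\mathfrak B$, and tuples $a,b$ whose entries are constants of $\mathfrak B$;
- a tuple $t_0$, with orbit $O$ under $\operatorname{Aut}(\mathfrak B)$;
- a simple $p$-factor $\varphi\colon D\to V$ of $(\mathfrak B,t_0)$ such that $\varphi(a)=0\ne\varphi(b)$ and $\operatorname{Aut}(\mathfrak B,t_0)$ acts trivially on $V$.

Write $R=R(\varphi)$. Since $(\mathfrak B,t_0)$ is a model-complete core, all its polymorphisms induce idempotent operations on $V$.

For $t=\alpha t_0\in O$, put $D_t=\alpha D$ and $\varphi_t=\varphi\circ\alpha^{-1}$. This does not depend on the choice of $\alpha\in\operatorname{Aut}(\mathfrak B)$. For every $t$ we have $\varphi_t(a)=0$ and $\varphi_t(b)=\varphi(b)$. We call $(\varphi_t)_{t\in O}$ a *family over $\mathfrak B$*.

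Let $f\in\operatorname{Pol}(\mathfrak B)$ be $n$-ary and $\bar t=(t_1,\dots,t_n)\in O^n$. Write $t_i=\alpha_it_0$ and $f(\bar t)=\beta t_0$. Then $\beta^{-1}f(\alpha_1x_1,\dots,\alpha_nx_n)$ fixes $t_0$. Hence, for all $x_i\in D_{t_i}$, we have $f(\bar x)\in D_{f(\bar t)}$ and
$$\varphi_{f(\bar t)}(f(\bar x))=\sum_i\kappa_i(f;\bar t)\,\varphi_{t_i}(x_i),\tag{1}$$
with unique $\kappa_i(f;\bar t)\in R$ that sum to $1$. We write $\kappa(f;\bar t)$ for the vector of these coefficients.

By (1), coefficients obey the chain rule under composition, and automorphisms have coefficient $1$. In particular, $\kappa(\alpha f;\bar t)=\kappa(f;\bar t)$ for every automorphism $\alpha$.

Call $s,t\in O$ *independent* if $(\varphi_s,\varphi_t)$ maps $D_s\cap D_t$ onto $V\times V$. This relation is symmetric and invariant under automorphisms.

**Lemma 13.** *Let $T\subseteq O$ be finite.*

*(a) Some ternary polymorphism $h$ fixes all $t\in T$ and has $\kappa(h;t,t,t)=(1,-1,1)$ for all $t\in T$.*

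*(b) For $t\in T$ and $\kappa\in R$, some binary polymorphism $f$ fixes all members of $T$ and has $\kappa_2(f;t,t)=\kappa$.*

*(c) For $t\in T$, the map $\varphi_t$ sends $\bigcap_{s\in T}D_s$ onto $V$.*

*(d) If $s,t\in O$ are not independent, then $\varphi_t=\gamma_{st}\varphi_s$ on $D_s\cap D_t$ for a unique $\gamma_{st}\in\operatorname{Aut}(V)$.*

*(e) If $\kappa_i(f;\bar s)\ne0$ and $s_i,t_i$ are independent, then $f(\bar s)$ and $f(\bar t)$ are independent.*

*Proof.* (a) Expand $\mathfrak B$ by all members of $T$, and apply Lemma 9 to the product factor $\prod_{t\in T}D_t\to V^T$.

(b) This follows from the definition of $R$, by conjugation and (N).

(c) With $f$ as in (b), the tuple $f(a,b)$ lies in the intersection, and $\varphi_t(f(a,b))=\kappa\varphi(b)$. By simplicity, $R\varphi(b)=V$.

(d) Let $U\subseteq V\times V$ be the image of $D_s\cap D_t$. It contains $(0,0)$, so it is a subgroup by (a). It projects onto both coordinates by (c).

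Suppose that $x$ has image $(v,0)$. Choose $f$ fixing $s$ and $t$ with $\kappa_2(f;s,s)=\kappa$. Then $f(a,x)$ has image $(\kappa v,0)$. Thus $\{v:(v,0)\in U\}$ is an $R$-submodule. It is not $V$, since $U\neq V\times V$, so it is zero. Therefore $U$ is the graph of an automorphism.

(e) Choose $x\in D_{s_i}\cap D_{t_i}$ with $\kappa_i(f;\bar s)\varphi_{s_i}(x)\ne0$ and $\varphi_{t_i}(x)=0$. Let $y=f(a,\dots,x,\dots,a)$, with $x$ in position $i$. By (1), $\varphi_{f(\bar s)}(y)\ne0=\varphi_{f(\bar t)}(y)$. Now apply (d). ∎

The next lemma says that either the parameter can be eliminated or the family is large.

**Lemma 14.** *If $\mathfrak B$ has no $p$-factor, then $O$ contains $N$ pairwise independent tuples for every $N$.*

*Proof.* Suppose first that $O$ has no independent pair. On the invariant set $\bigcup_{t\in O}D_t$, define
$$\chi(x)=\gamma_{tt_0}\varphi_t(x)\qquad(x\in D_t).$$
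Lemma 13(c), applied to $\{s,t,t_0\}$, gives $\gamma_{tt_0}\gamma_{st}=\gamma_{st_0}$. So $\chi$ is well defined.

Fix a polymorphism $f$. By (1), on $D_{t_1}\times\dots\times D_{t_n}$ we have $\chi(f(\bar x))=\sum_i\lambda_i\chi(x_i)$ for some $\lambda_i\in\operatorname{End}(V)$. These coefficients do not depend on $\bar t$. Indeed, by Lemma 13(c), any two such products have common elements with arbitrarily prescribed $\chi$-values. Thus $\chi$ is a $p$-factor of $\mathfrak B$, a contradiction.

Now let $t_1,\dots,t_N$ be pairwise independent, with $N\ge2$. Choose $h$ for these tuples by Lemma 13(a), and put $t'=h(t_1,t_2,t_2)$. Each $t_i=h(t_i,t_i,t_i)$ is independent of $t_1$ or of $t_2$. By Lemma 13(e), it is independent of $t'$. Induction finishes the proof. ∎

### C. Replacing the parameter by its class

Define two equivalence relations on $O$:

- $s\approx t$ if $\kappa(f;s,u_2,\dots,u_n)=\kappa(f;t,u_2,\dots,u_n)$ for all polymorphisms $f$ and all $u_i\in O$;
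- $s\sim t$ if $\kappa(f;s,\dots,s)=\kappa(f;t,\dots,t)$ for all polymorphisms $f$.

Both are invariant under automorphisms, by the chain rule. By permuting arguments, we see that $\approx$-equivalent tuples can be exchanged in any position of $\kappa(f;\cdot)$. Let $E$ be the $\approx$-class of $t_0$, and let $(\mathfrak B,E)$ be the expansion by the relation $E$.

**Lemma 15.** *(a) The relation $E$ is pp-definable in $(\mathfrak B,t_0)$. The structure $(\mathfrak B,E)$ is admissible and has a $p$-factor.*

*(b) Suppose that $t_0=(c,z)$ and that $\varphi$ is already a $p$-factor of $(\mathfrak B,c)$, of dimension $\delta$. Then there is $\varepsilon>0$ with the following property. If $O$ contains $n$ pairwise $\approx$-inequivalent tuples whose first $|c|$ entries lie in a finite set $F$, then*
$$\operatorname{orb}_{\mathfrak B}(|F|+\delta)\ge2^{\varepsilon n}.$$

*Proof.* (a) We first show that polymorphisms preserve $\approx$. Let $s_i\approx t_i$ for all $i$, and consider a composition $g(f(\bar x),\bar y)$. Its coefficients are the same at $(\bar s,\bar u)$ and at $(\bar t,\bar u)$.

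By the chain rule, $\kappa(g;f(\bar s),\bar u)$ and $\kappa(g;f(\bar t),\bar u)$ agree in all entries except possibly the first. Both sum to $1$, so they are equal. Hence $f(\bar s)\approx f(\bar t)$, and $E$ is invariant under $\operatorname{Pol}(\mathfrak B,t_0)$.

On any finite set containing the entries of $t_0$, an endomorphism of $(\mathfrak B,E)$ agrees with some $\alpha\in\operatorname{Aut}(\mathfrak B)$. Then $\alpha t_0\in E$, so $\alpha E=E$. Thus $(\mathfrak B,E)$ is a model-complete core, and it is admissible.

Finally, $\kappa(f;\cdot)$ is constant on tuples from $E$. By (1), the map $(t,x)\mapsto\varphi_t(x)$ on $\{(t,x):t\in E,\ x\in D_t\}$ is a $p$-factor of $(\mathfrak B,E)$.

(b) Let $\iota$ be the number of orbits of $\operatorname{Aut}(\mathfrak B,t_0)$ on $O$. We claim that each $\sim$-class meets at most $\iota$ classes of $\approx$. It suffices to show that $\beta t\approx t$ whenever $s\sim t$ and $\beta\in\operatorname{Aut}(\mathfrak B,s)$.

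Write $u_i=\alpha_it$. Apply the definition of $s\sim t$ to the polymorphisms $f(\beta x_1,\alpha_2x_2,\dots)$ and $f(x_1,\alpha_2x_2,\dots)$. This gives
$$\kappa(f;\beta t,u_2,\dots)=\kappa(f;s,\alpha_2s,\dots)=\kappa(f;t,u_2,\dots),$$
and the claim follows. So the given tuples include a set $T$ of at least $n/\iota$ pairwise $\sim$-inequivalent ones.

Let $\mathcal R\subseteq R^T$ consist of the vectors $(\kappa_2(f;t,t))_{t\in T}$, where $f$ ranges over the binary polymorphisms fixing all members of $T$. It is a subring, by composition and Lemma 13(a). Its coordinate projections $\pi_t\colon\mathcal R\to R$ are onto by Lemma 13(b). They are also pairwise distinct. Indeed, a polymorphism witnessing $s\not\sim t$ has a binary minor that witnesses this, and by (N) we may assume that the minor fixes all members of $T$.

The finite ring $R$ has a faithful simple module, so it is a simple ring. The kernels of the $\pi_t$ are therefore maximal two-sided ideals, and at most $|R|!$ projections share a kernel. Choose $T'\subseteq T$ with distinct kernels and $|T'|\ge n/(\iota\,|R|!)$. By the Chinese remainder theorem, $\mathcal R$ maps onto $R^{T'}$.

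For each $S\subseteq T'$, choose $f$ whose vector is $1$ on $S$ and $0$ on $T'\setminus S$, and put $x_S=f(a,b)$. For $t\in T'$, we have $x_S\in D_t$, and $\varphi_t(x_S)\ne0$ if and only if $t\in S$.

An automorphism fixing $F$ pointwise preserves $D_t$ and $\varphi_t^{-1}(0)$, because $\varphi$ is a factor of $(\mathfrak B,c)$. Hence the $2^{|T'|}$ tuples $x_S$ lie in distinct orbits over $F$. Take $\varepsilon=1/(\iota\,|R|!)$. ∎

### D. Merging on grids

We will be able to combine two pieces of information at any one point of a grid, with little control at the other points. The next lemma, proved in Appendix B, shows that this suffices to combine them everywhere. An *$l$-box* is a set of the form $[N_1]\times\dots\times[N_l]$.

**Lemma 16.** *Let $\Phi$ be a finite set and $l\ge0$. For each $l$-box $Q$, let $\mathcal S(Q)$ be a set of maps from $Q$ to the power set of $\Phi$. Assume the following.*

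*(S1) If $\lambda\in\mathcal S(Q)$, the map $\sigma\colon Q'\to Q$ is a product of $l$ injections, and $\mu(v)\subseteq\lambda(\sigma v)$ for all $v\in Q'$, then $\mu\in\mathcal S(Q')$.*

*(S2) For all $\lambda,\mu\in\mathcal S(Q)$ and $v\in Q$, some $\nu\in\mathcal S(Q)$ has $\nu(v)=\lambda(v)\cup\mu(v)$ and $\nu(w)\in\{\lambda(w),\mu(w)\}$ for all $w\ne v$.*

*Call $X\subseteq\Phi$ **attainable** if the constant map with value $X$ belongs to every $\mathcal S(Q)$. Then the union of two attainable sets is attainable.*

### E. Bounding the number of parameters

Let $c$ be a shortest tuple such that $(\mathfrak A,c)$ has a $p$-factor, and let $m=|c|$. By Lemma 12, it suffices to show that $m<r(4d+1)$. Suppose otherwise, and partition $[m]$ into sets $J_1,\dots,J_r$, each of size greater than $4d$.

**The first family.** By Lemmas 12 and 10, there are tuples $a,b$ of length at most $d$ and a simple $p$-factor $\varphi$ of $(\mathfrak A,c,a,b)$, of dimension at most $d$, with $\varphi(a)=0\ne\varphi(b)$. Put $\mathfrak A_1=(\mathfrak A,a,b)$, and let $z$ name the target group of $\varphi$.

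With $t_0=(c,z)$, we obtain a family over $\mathfrak A_1$. Let $O$, $\approx$ and $E$ refer to this family.

**The second family.** By Lemma 15(a), the admissible structure $(\mathfrak A_1,E)$ has a $p$-factor. Lemmas 12 and 10 give tuples $a',b'$ of length at most $d$ and a simple $p$-factor $\psi$ of $(\mathfrak A_1,E,a',b')$ with $\psi(a')=0\ne\psi(b')$. Put $\mathfrak A_2=(\mathfrak A_1,a',b')$, let $z'$ name the target group of $\psi$, and let $t_0'=(c,z,z')$.

The relation $E$ is pp-definable over $t_0$. By Lemma 10(a), $\psi$ is therefore a simple $p$-factor of $(\mathfrak A_2,t_0')$. We obtain a family $(\psi_t)_{t\in O'}$ over $\mathfrak A_2$, where $O'$ is the orbit of $t_0'$. From now on, independence and coefficients refer to this second family.

The purpose of the second family is the following property.

**(I)** If $s,t\in O'$ are independent, then their initial segments of length $|t_0|$, which lie in $O$, are $\approx$-inequivalent.

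To see this, write $s=\alpha t_0'$ and $t=\beta t_0'$ with $\alpha,\beta\in\operatorname{Aut}(\mathfrak A_2)$. If $\alpha t_0\approx\beta t_0$, then $\alpha^{-1}\beta$ preserves $E$. It therefore preserves the domain and the zero set of $\psi$. So $\psi_s$ and $\psi_t$ have the same zero set, and $s,t$ are not independent.

**Grids.** A *grid* on an $r$-box $Q$ is a map $\Gamma\colon Q\to O'$ such that, for each $j$, the entries of $\Gamma(v)$ in the positions $J_j$ depend only on $v_j$. The entries after position $m$ may depend on all of $v$. Polymorphisms of $\mathfrak A_2$, applied pointwise, send grids to grids. Define
$$\lambda_\Gamma(v)=\{j\in[r]:\ \Gamma(v)\text{ is independent of }\Gamma(w)\text{ whenever }w_j\ne v_j\}.$$
Let $\mathcal S(Q)$ consist of the maps that are pointwise contained in $\lambda_\Gamma$ for some grid $\Gamma$ on $Q$. Condition (S1) follows by composing $\Gamma$ with $\sigma$.

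To verify (S2), take grids $\Gamma,\Gamma'$ and a point $v$. After applying an automorphism to $\Gamma'$, we may assume that $\Gamma'(v)=\Gamma(v)$. Choose $h$ by Lemma 13(a) for this tuple, and put
$$\Gamma''=h(\Gamma,\Gamma',\Gamma').$$
At $v$, all three coefficients of $h$ are nonzero. By Lemma 13(e), $\lambda_{\Gamma''}(v)\supseteq\lambda_\Gamma(v)\cup\lambda_{\Gamma'}(v)$. At any other point $w$, some coefficient is nonzero, because the coefficients sum to $1$. So $\lambda_{\Gamma''}(w)$ contains $\lambda_\Gamma(w)$ or $\lambda_{\Gamma'}(w)$. This proves (S2).

Next, every singleton $\{j\}$ is attainable. Expand $\mathfrak A_2$ by the entries of $c$ outside $J_j$. The result is an expansion of $\mathfrak A$ by at most $4d+m-|J_j|<m$ constants, so it has no $p$-factor.

Apply Lemma 14 to the family of $\psi$ over this expansion. We obtain arbitrarily many pairwise independent $t_1,t_2,\ldots\in O'$ that agree with $c$ on $[m]\setminus J_j$. The map $\Gamma(v)=t_{v_j}$ is then a grid with $j\in\lambda_\Gamma(v)$ for all $v$.

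**The contradiction.** By Lemma 16, the set $[r]$ is attainable. So for every $N$ there is a grid on $[N]^r$ whose $N^r$ values are pairwise independent. Their first $m$ entries lie in a set of size at most $mN$. By (I) and Lemma 15(b),
$$\operatorname{orb}_{\mathfrak A_1}(mN+d)\ge2^{\varepsilon N^r},$$
where $\varepsilon>0$ does not depend on $N$. This contradicts (G), and Theorem 11 is proved. ∎

## V. Countably categorical structures at the threshold

*Proof of Theorem 3.* We follow the construction of [2, Section VI]. Let $p_1,p_2,\dots$ be the primes, and let $2\le k_1<k_2<\cdots$ be integers chosen below.

Consider the finite sets equipped, for every $i$, with a colouring $\chi_i$ of the injective $k_i$-tuples by elements of $\mathbb Z_{p_i}$. They form an amalgamation class with finitely many isomorphism types of each size. Its Fraïssé limit is therefore $\omega$-categorical. Let $\mathfrak A$ have the domain of this limit and the following relations:

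- $\ne$ and all colour classes;
- for each $i$, the relation $\chi_i(x)+\chi_i(y)=\chi_i(z)$ on injective tuples;
- for each $n$, the orbit equivalence on $n$-tuples.

Endomorphisms are injective and preserve colours, so $\mathfrak A$ is a model-complete core by homogeneity. All its polymorphisms are canonical. The map $\chi_i$ pp-interprets $\mathbb Z_{p_i}$ together with all its constants. This structure has no WNU polymorphism whose arity is divisible by $p_i$, since the coefficients would be equal and sum to $1$. By Lemma 5, $\mathfrak A$ has no pseudo-WNU polymorphism.

We now colour $A^6$. If all six projections $x_1,\dots,x_6$ of an injective $k_i$-tuple are injective, give the tuple the colour $\chi_i(x_4)+\chi_i(x_5)-\chi_i(x_2)$. Otherwise, give it the colour $0$. Let $s$ embed this coloured set into the limit. Then $s$ preserves the relations in the first two items. It also preserves those in the third, because the equalities and colours among its values are determined by those among its arguments.

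The maps $s(x,y,x,z,y,z)$ and $s(y,x,z,x,z,y)$ are injective on $A^3$ and induce the same colourings on it. In both cases, a tuple receives the colour of its $z$-projection if all three projections are injective, and the colour $0$ otherwise. By homogeneity and [5, Lemma 4.2], $\mathfrak A$ has a pseudo-Siggers polymorphism. Hence it does not pp-interpret $K_3$ with parameters [5].

Finally, given $k_1,\dots,k_i$, choose $k_{i+1}$ so large that $n=k_{i+1}-1$ satisfies
$$\operatorname{orb}_{\mathfrak A}(n)\le n^n\prod_{j\le i}p_j^{\,n^{k_j}}\le2^{n^{k_i+1}}\le2^{n^{\eta(n)}}.\qquad∎$$

For interpretations without parameters, as in this example, "infinitely many $n$" cannot be improved to "all large $n$" when $\eta$ grows slowly.

**Proposition 17.** *Let an $\omega$-categorical structure $\mathfrak A$ pp-interpret $\mathbb Z_p$ without parameters for infinitely many primes $p$, and not pp-interpret $K_3$ with parameters. Then $\operatorname{orb}_{\mathfrak A}(n)\ge2^{n^{(\log_2n)/5}}$ for infinitely many $n$.*

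*Proof.* Let $\delta$ be the least dimension of a $p$-factor. As in the proof of Theorem 1, $p\le\operatorname{orb}_{\mathfrak A}(2\delta)$. So $\delta$ is unbounded as $p$ varies.

Apply Lemma 12 with $s=\lfloor\log_2\delta\rfloor$ and $N=\delta+1$. For $n=\delta(\delta+1)$, we get $\log_2\operatorname{orb}_{\mathfrak A}(n)\ge\delta^{\log_2\delta-1}$. This exceeds $n^{(\log_2n)/5}$ when $\delta$ is large. ∎

## VI. Conclusion

Three questions remain.

#### 1) Finite witnesses

We have not settled the pseudo-WNU problem of [2]. We have shown that a counterexample in its class cannot be finitely witnessed. Suppose that an $\omega$-categorical model-complete core has no pseudo-WNU polymorphism of arity $n\ge3$. Must it pp-interpret with parameters a finite structure with no $n$-ary WNU polymorphism? By Corollary 2, a positive answer would solve the problem.

#### 2) Dimension and parameters

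The bounds in Theorem 11 are exponential in $k$. Can they be made polynomial?

#### 3) Growth at every length

How slowly can a finitely witnessed counterexample grow if the upper bound must hold for all large $n$? Proposition 17 gives a lower bound when the witnesses are groups $\mathbb Z_p$ interpreted without parameters.

## References

[1] F. Ardila and M. Develin, "Tropical hyperplane arrangements and oriented matroids," *Mathematische Zeitschrift* 262, 2009.

[2] L. Barto, B. Bodor, M. Kozik, A. Mottet and M. Pinsker, "Symmetries of structures that fail to interpret something finite," arXiv:2302.12112, 2023.

[3] L. Barto, M. Kompatscher, M. Olšák, T. V. Pham and M. Pinsker, "Equations in oligomorphic clones and the constraint satisfaction problem for $\omega$-categorical structures," *Journal of Mathematical Logic* 19(2), 2019.

[4] L. Barto and M. Kozik, "Absorbing subalgebras, cyclic terms and the constraint satisfaction problem," *Logical Methods in Computer Science* 8(1), 2012.

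[5] L. Barto and M. Pinsker, "The algebraic dichotomy conjecture for infinite domain constraint satisfaction problems," LICS 2016, arXiv:1602.04353.

[6] M. Bodirsky, "Cores of countably categorical structures," *Logical Methods in Computer Science* 3(1), 2007.

[7] M. Bodirsky, J. Hubička and M. Konečný, "A counterexample to the Ramsey expansion conjecture," arXiv:2612.28215.

[8] M. Bodirsky, A. Mottet, M. Olšák, J. Opršal, M. Pinsker and R. Willard, "$\omega$-categorical structures avoiding height 1 identities," *Transactions of the AMS* 374, 2021.

[9] M. Bodirsky and J. Nešetřil, "Constraint satisfaction with countable homogeneous templates," *Journal of Logic and Computation* 16(3), 2006.

[10] M. Bodirsky, M. Pinsker and A. Pongrácz, "Projective clone homomorphisms," arXiv:1409.4601.

[11] R. Carnevale, R. Feller, L. Karl and M. Pinsker, "Encodings into finitely homogeneous structures: Thomas' conjecture," arXiv:2612.46848.

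[12] T. Church and J. S. Ellenberg, "Homology of FI-modules," *Geometry & Topology* 21, 2017.

[13] M. Maróti and R. McKenzie, "Existence theorems for weakly symmetric operations," *Algebra Universalis* 59, 2008.

[14] D. Zhuk, "Strong subalgebras and the constraint satisfaction problem," arXiv:2005.00593.

## Appendix A. Proof of Lemma 5

Let $c$ list the parameters of the interpretation together with a preimage of each element of the finite structure. Let $w,u_1,\dots,u_n$ witness the pseudo-WNU identities. By (N), we may replace $w$ by $\alpha w$ and each $u_i$ by $u_i\alpha^{-1}$, and so assume that $w$ fixes $c$.

Evaluating the identities at $x=y=c$ shows that all the tuples $u_i(c)$ are equal. By (N), a single automorphism $\beta$ makes every $\beta u_i$ fix $c$. These endomorphisms induce the identity on the finite structure, so $w$ induces a WNU on it. ∎

## Appendix B. Proof of Lemma 16

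We use induction on $l$. For $l=0$, the box is a single point and the statement is (S2).

Let $l\ge1$. For an $(l-1)$-box $T$, let $\mathcal S'(T)$ consist of those $\lambda$ whose *cylinder* $(s,i)\mapsto\lambda(s)$ belongs to $\mathcal S(T\times[N])$ for every $N$. The system $\mathcal S'$ satisfies (S1) and has the same attainable sets as $\mathcal S$. By induction, it suffices to prove (S2) for $\mathcal S'$.

Let $\lambda,\mu\in\mathcal S'(T)$ and $t\in T$, and put $X=\lambda(t)$ and $Y=\mu(t)$. Fix $N$. Call $\theta\in\mathcal S(T\times[N])$ *good* if each value $\theta(s,i)$ contains $\lambda(s)$ or $\mu(s)$. Good maps are closed under permutations of $[N]$ and under the merges provided by (S2).

**Claim.** For $0\le u\le N$, there are good maps $\theta_X$ and $\theta_Y$ such that:

- both contain $X\cup Y$ at $(t,i)$ for all $i\le u$;
- $\theta_X(t,i)\supseteq X$ and $\theta_Y(t,i)\supseteq Y$ for all $i\in[N]$.

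For $u=0$, take the cylinders of $\lambda$ and $\mu$. Suppose that the claim holds for some $u<N$. Consider the good maps $\theta$ that contain $X\cup Y$ at $(t,i)$ for all $i\le u$, and contain $Y$ at $(t,i)$ for some $i>u$. The map $\theta_Y$ is one of them. Among these maps, choose $\theta$ with as many indices $i$ as possible satisfying $\theta(t,i)\supseteq X$.

Suppose that $\theta(t,i)\not\supseteq X$ for some $i$. Then $i>u$, and $\theta(t,i)\supseteq Y$ because $\theta$ is good. Merge $\theta$ and $\theta_X$ at $(t,i)$ using (S2). The resulting good map contains $X\cup Y$ at $(t,i)$ and at all $(t,j)$ with $j\le u$. It also contains $X$ at every $(t,j)$ where $\theta$ did, since both merged maps contain $X$ there. This contradicts the choice of $\theta$.

Thus $\theta(t,i)\supseteq X$ for all $i$, and $\theta(t,i)\supseteq Y$ for some $i>u$. Exchanging this index with $u+1$ gives the map $\theta_X$ required for $u+1$. The map $\theta_Y$ is obtained symmetrically, and the claim follows.

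For $u=N$, we obtain a good map $\theta$ containing $X\cup Y$ at every $(t,i)$. For each $i\in[N]$, choose $\nu_i$ pointwise contained in $\theta(\cdot,i)$, with $\nu_i(t)=X\cup Y$ and $\nu_i(s)\in\{\lambda(s),\mu(s)\}$ for $s\ne t$.

There are at most $2^{|T|}$ maps of this form, so one of them occurs for at least $N/2^{|T|}$ indices. By (S1), its cylinder belongs to $\mathcal S(T\times[\lceil N/2^{|T|}\rceil])$. As $N$ grows, some fixed map $\nu$ is selected infinitely often. By (S1), $\nu\in\mathcal S'(T)$, which proves (S2) for $\mathcal S'$. ∎
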